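\documentclass{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled, lined, linesnumbered, longend]{algorithm2e}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{open}{Open Problem}
\newtheorem{remark}{Remark}

\newcommand{\ldim}{\mathsf{Ldim}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\vote}[1]{\textnormal{\texttt{Vote}($#1$)}}
\newcommand{\learn}[1]{\textnormal{\texttt{Learn}($#1$)}}

\title{Online learning with an oracle in polynomial memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An unknown class of Littlestone dimension $d$ can be learned online with $2^{O(d)}$ mistakes, given an oracle that finds a function consistent with a sample (Assos et al., COLT'23; Kozachinskiy and Steifer, COLT'24). These algorithms store exponentially many examples and functions, whereas a learner that knows the class needs to store only $d$ examples.

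We show that the necessary memory depends on whether the oracle may be asked about non-realizable samples. If it may, then $\poly(d)$ memory suffices, even when the oracle only answers ``yes'' or ``no''. We give a simple randomized algorithm with polynomial memory and $2^{O(d\log d)}$ mistakes, which is optimal up to the logarithm in the exponent, and a deterministic one with $2^{O(d^2\log^2 d)}$ mistakes. If the oracle may be run only on revealed examples, then even a randomized learner has to store $2^d-1$ examples or functions just to make finitely many mistakes. This separates the consistent oracle from empirical risk minimization exponentially.
\end{abstract}

\section{Introduction}

\paragraph*{Online learning and memory.}
In online learning, inputs arrive one at a time, and the learner has to guess the value of an unknown function $f$ on each input before this value is disclosed. The function is promised to belong to a class $H\subseteq\{0,1\}^X$. Littlestone~\cite{littlestone} proved that the optimal number of mistakes equals what is now called the Littlestone dimension of $H$. We denote it by $d$.

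Littlestone's Standard Optimal Algorithm (SOA) has a second virtue. However long the game lasts, it only needs to remember the examples on which it erred, and there are at most $d$ of them. Learners that retain few examples have been studied since the early days of the field~\cite{floyd,ameur}, and they are closely related to sample compression.

\paragraph*{Oracles for online learning.}
SOA has to compute Littlestone dimensions of subclasses of $H$. Assos et al.~\cite{assos} proposed to give the learner only a \emph{consistent oracle}, which receives a sample and returns some function of $H$ that agrees with it. They obtained a learner with $2^{O(d)}$ mistakes. Kozachinskiy and Steifer~\cite{ks} gave a simpler learner with $O(256^d)$ mistakes, and proved that a deterministic learner in this model needs $3^d$.

In the model of~\cite{ks}, the oracle may run forever on a sample that is not \emph{realizable}, that is, agrees with no function of $H$. The learner therefore calls it only on examples that have been revealed. We call this the \emph{restricted consistent oracle}. An empirical risk minimizer (ERM) answers on all samples. In particular, it tells us whether a sample is realizable. We call an oracle that returns only this bit the \emph{realizability oracle}; it is the weak consistency oracle of Daskalakis and Golowich~\cite{dg}. Any consistent oracle with a known bound on its running time also provides this bit.

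Kozachinskiy and Steifer point out that a consistent oracle is a weaker requirement than ERM. Mistake bounds hardly reflect the difference. Attias, Hanneke and Ramaswami~\cite{ahr} showed that $\Omega(2^d)$ mistakes are needed even by randomized learners with ERM, and that $2^{O(d)}$ mistakes are achievable with the realizability oracle. They also studied the number of oracle calls~\cite{ahr,ahr2}.

Besides making more mistakes, these learners lose the small memory of SOA. The algorithms of~\cite{assos,ks} vote over an exponentially large pool of stored functions. To our knowledge, for none of the three oracles was it known how to make finitely many mistakes with $2^{o(d)}$ memory.

\paragraph*{Our results.}
We show that exponential memory is necessary with the restricted consistent oracle, and that polynomial memory is sufficient with the realizability oracle, and hence with ERM. In the table, memory is the number of stored examples and functions.

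\begin{center}
\begin{tabular}{llll}
\hline
Access to the class & Memory & Mistakes & \\
\hline
full knowledge & $d$ & $d$ & \cite{littlestone}\\
restricted consistent oracle & $O(256^d)$ & $O(256^d)$ & \cite{ks}\\
restricted consistent oracle & at most $2^d-2$ & infinitely many & Theorem~\ref{thm_lower}\\
realizability oracle, randomized & $O(d^7\log^6 d)$ & $2^{O(d\log d)}$ & Theorem~\ref{thm_main}\\
realizability oracle, deterministic & $\poly(d)$ & $2^{O(d^2\log^2 d)}$ & Theorem~\ref{thm_det}\\
\hline
\end{tabular}
\end{center}

Our algorithms store no functions. Apart from the examples, they use $\poly(d)$ bits, including all work space. None of the bounds depends on the number of rounds or on the size of the domain or of the class. The lower bound allows randomization and an unlimited number of additional bits.

A prediction of our algorithms may take exponentially many oracle calls. We show that a deterministic learner cannot avoid exponential time per prediction, whatever its memory (Proposition~\ref{prop_time}). We have not tried to optimize the degree of the polynomials, and we do not know whether the logarithm in the exponent is needed.

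\begin{open}
Is there a learner with the realizability oracle that uses $\poly(d)$ memory and makes $2^{O(d)}$ mistakes?
\end{open}

\paragraph*{The method.}
The randomized algorithm keeps a set $K$ of inputs, sampled from its own mistakes at many time scales. Each realizable labeling of $K$, right or wrong, is treated as an expert, and the prediction is a weighted majority vote of these experts. In this way, polynomially many stored inputs provide exponentially many voters.

The difficulty is that almost every example is soon forgotten, and the voters that it defines disappear with it. Why does the learner not go around in circles? Consider groups of functions that were separated from each other by recent mistakes. If many of the groups contain a function that does well on the next mistakes, then we have many good experts, and the number of experts is limited by the Sauer--Shelah lemma. Otherwise, a single new input separates large parts of many groups from the rest of the class. This builds deeper shattered trees, and their depth is limited by $d$. One potential function accounts for both kinds of progress.

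\paragraph*{Related work.}
To measure the second kind of progress, we use a fractional version of the $\gamma$-advanced sets of~\cite{ks}; Lemma~\ref{lem_glue} adapts their induction step. The vote is the weighted majority algorithm of Littlestone and Warmuth~\cite{lw}. Listing realizable labelings with a yes/no oracle appears in~\cite{ahr}. Our derandomization uses the merge-and-reduce technique~\cite{matousek,bagchi}. The lower bound uses digraphs that Anbalagan et al.~\cite{anbalagan} constructed, from a theorem of Haight~\cite{haight}, for a question about Nash equilibria.

The offline counterpart of our problem is sample compression. For classes of VC dimension $v$, Moran and Yehudayoff~\cite{my} gave schemes of size $2^{O(v)}$, and Cai et al.~\cite{cai} recently obtained size $O(v^2\log^2 v)$. A compression scheme chooses what to keep after seeing the entire sample. An online learner can never get a discarded example back, so these results do not give a mistake bound, and we do not use them. On the other hand, our lower bound also holds offline. It shows that schemes which, like that of~\cite{my}, just run a consistent oracle on subsamples must have exponential size (Remark~\ref{rem_offline}).

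\paragraph*{Organization.}
Section~\ref{sec_prel} collects definitions and standard facts. Section~\ref{sec_model} describes the model and proves the lower bound on prediction time. The algorithms are in Section~\ref{sec_alg}, and the lower bound on memory is in Section~\ref{sec_lower}.

\section{Preliminaries}
\label{sec_prel}

Logarithms are to base 2. Elements of the domain $X$ are called \emph{inputs}, pairs $(x,y)\in X\times\{0,1\}$ are \emph{examples}, and finite lists of examples are \emph{samples}.

Take a complete binary tree whose inner nodes carry inputs, with the two edges below each inner node marked 0 and 1. Every path from the root to a leaf spells a sample. A non-empty class $A\subseteq\{0,1\}^X$ \emph{shatters} the tree if each of these samples agrees with a function of $A$. The \emph{Littlestone dimension} $\ldim(A)$ is the largest depth of a tree shattered by $A$. It is monotone in $A$.

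Two sets of functions are \emph{separated} if there is an input on which all functions of one set equal 0 and all functions of the other equal 1.

\begin{prop}
\label{prop_basic}
(a) If $A_0$ and $A_1$ are non-empty and separated, then
\[\ldim(A_0\cup A_1)\ge\min\{\ldim(A_0),\ldim(A_1)\}+1.\]
(b) Let $f\in H$. If for every $x$ fewer than $2^d$ functions of $H$ differ from $f$ on $x$, then $\ldim(H)\le d$.
\end{prop}
\begin{proof}
For (a), put the separating input at the root. For (b), in a shattered tree of depth $d+1$, each of the two values at the root is taken by at least $2^d$ functions.
\end{proof}

Fix a class $H$ with $\ldim(H)\le d$. A finite set $K\subseteq X$ partitions $H$ into \emph{$K$-atoms}: two functions lie in the same atom if they coincide on $K$. Thus, $K$-atoms correspond to realizable labelings of $K$. An input \emph{splits} a set of functions if both values occur on it in this set. The VC dimension is at most the Littlestone dimension, so the Sauer--Shelah lemma~\cite{sauer} gives the following.

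\begin{prop}
\label{prop_sauer}
There are at most $(|K|+1)^d$ $K$-atoms.
\end{prop}

We also need the $\varepsilon$-net theorem.

\begin{prop}[\cite{hw,behw}]
\label{prop_net}
Let $\mathcal R$ be a family of subsets of a finite probability space, and let $m\ge 8/\varepsilon$. Suppose that $\mathcal R$ has at most $\Pi$ different intersections with any set of at most $2m$ points. Draw $m$ points independently. Then the probability that they miss some member of $\mathcal R$ of measure at least $\varepsilon$ is at most $2\Pi\cdot 2^{-\varepsilon m/2}$.
\end{prop}

\section{The model and a simple lower bound}
\label{sec_model}

Before the game, Adversary fixes a class $H$ with $\ldim(H)\le d$, a function $f\in H$, and an oracle for $H$. Learner knows only $d$. There are infinitely many rounds. In each of them, Adversary presents an input $x$, Learner predicts a bit, and then $f(x)$ is revealed. Adversary may choose inputs depending on the earlier predictions, but does not see Learner's random bits or memory. Against a deterministic Learner, it makes no difference whether Adversary's choices are made in advance or during the game.

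Learner's memory consists of ordinary bits and of \emph{cells}. A cell holds one input or one function returned by the oracle. The current input is held in an extra cell, which we do not count. Learner can copy and erase cells, and can evaluate a function in a cell on an input in a cell. As in~\cite{assos}, functions can be examined only by evaluation. Learner can also call the oracle on a sample whose inputs are in the cells. We consider three oracles.
\begin{itemize}
\item The \emph{restricted consistent oracle} accepts only samples consisting of revealed examples $(x,f(x))$. It returns a function of $H$ that agrees with the sample.
\item The \emph{realizability oracle} accepts arbitrary labels, also on the current input. It tells whether the sample is realizable.
\item The \emph{total consistent oracle} does the same and, if the sample is realizable, also returns a function of $H$ that agrees with it.
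\end{itemize}
One call to ERM, followed by evaluating the result on the sample, implements any of them.

We first observe that predictions cannot be fast in this model.

\begin{prop}
\label{prop_time}
Consider a deterministic Learner with the total consistent oracle and unlimited memory. Suppose that in every round, before predicting, it uses the current input in fewer than $2^d$ evaluations and oracle calls. Then Adversary can force a mistake in every round.
\end{prop}
\begin{proof}
The inputs are $1,2,3,\ldots$, and the class is $\{f,h_1,h_2,\ldots\}$. The values on $t$ are assigned during round $t$, so that fewer than $2^d$ of the $h_i$ differ from $f$ on $t$. By Proposition~\ref{prop_basic}(b), the dimension is at most $d$. The oracle returns only functions $h_i$, and repeats its answer if a query is repeated. Note that if $f$ agrees with a sample on past inputs, then so do infinitely many $h_i$. Hence queries about past inputs can be answered without $f$.

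If Learner evaluates an unassigned value $h_i(t)$, set it to 0. Suppose that Learner queries a sample $S$ on past inputs together with $(t,y)$. Look for an $h_i$ that agrees with $S$ and whose value on $t$ is $y$ or is unassigned. If there is one, set $h_i(t)=y$ and return $h_i$. Otherwise, $f$ does not agree with $S$, and the answer ``not realizable'' will remain correct.

When Learner predicts, fewer than $2^d$ values on $t$ have been assigned. Let $f(t)$ and all remaining values $h_i(t)$ be opposite to the prediction.
\end{proof}

\section{The algorithm}
\label{sec_alg}

\begin{theorem}
\label{thm_main}
For every $d\ge2$, there is a randomized Learner with the realizability oracle that uses $O(d^7\log^6 d)$ cells and $\poly(d)$ bits, and makes $2^{O(d\log d)}$ mistakes in expectation on every class of Littlestone dimension at most $d$. A prediction takes $2^{O(d\log d)}$ steps.
\end{theorem}

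As in~\cite{ks}, we define a recursive procedure that halts after a prescribed number of mistakes, and show that the bound on the dimension prevents it from halting.

Let $n\ge 2$ be the least integer with $n\ge 1500\,d\log n$, so that $n=O(d\log d)$. Put $N=2^{n/50}$. Since $N\ge n^{30d}$, Proposition~\ref{prop_sauer} gives:
\begin{equation}
\label{eq_atoms}
\text{if } |K|<n^{30}, \text{ then there are at most } N \text{ $K$-atoms.}
\end{equation}
The recursion has branching $b$, sample size $m$, and depth $L$, where
\begin{equation}
\label{eq_param}
b=n^3,\qquad m=40n^3,\qquad L=\lceil n/\log n\rceil.
\end{equation}

The \emph{advice} of an atom $a$ on an input $x$ is $a(x)=0$ if some function of $a$ equals 0 on $x$, and $a(x)=1$ otherwise. It is computed by one oracle call. If $x$ does not split $a$, then the advice is the common value of all functions of $a$. The procedure \vote{K} in Algorithm~\ref{alg_vote} runs the weighted majority algorithm over the $K$-atoms until it has made $4n$ mistakes.

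\begin{algorithm}
\caption{\vote{K}}\label{alg_vote}
$M:=$ empty list\;
\While{$|M|<4n$}{
receive $x$\;
give each $K$-atom $a$ the weight $2^{-e}$, where $e$ is the number of examples $(x',y')$ in $M$ with $a(x')\ne y'$\;
predict the weighted majority of the values $a(x)$\;
receive $y$, and append $(x,y)$ to $M$ if the prediction was wrong\;
}
erase $M$\;
\end{algorithm}

\begin{algorithm}
\caption{\learn{\ell,K}}\label{alg_learn}
\eIf{$\ell=0$}{\vote{K}\;}{
\For{$j:=1$ \KwTo $b$}{
run \learn{\ell-1,\,K\cup S_1\cup\ldots\cup S_{j-1}}, and meanwhile collect a set $S_j$ of at most $m$ inputs on which this call errs\;
}
erase $S_1,\ldots,S_b$\;
}
\end{algorithm}

The procedure \learn{\ell,K} in Algorithm~\ref{alg_learn} halts exactly when it has made $4nb^\ell$ mistakes. The set $S_j$ is collected as follows. Before the $j$th call, we draw $m$ independent uniform numbers from $\{1,\ldots,4nb^{\ell-1}\}$. During the call, we store the inputs of the mistakes with these numbers. Learner runs \learn{L,\varnothing}, and starts it afresh if it ever halts.

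\begin{prop}
\label{prop_halt}
Against any Adversary, \learn{L,\varnothing} halts with probability at most $2^{-n}$.
\end{prop}

\begin{proof}[Proof of Theorem~\ref{thm_main}]
One run makes at most $4nb^L\le 4n^4\,2^{3n}\le 2^{4n}$ mistakes. By Proposition~\ref{prop_halt}, each run halts with probability at most $2^{-n}$, whatever happened before it. So the expected number of mistakes is at most $2^{4n+1}$.

At any moment, each level of the recursion holds at most $b$ sets $S_j$. Thus we use at most $Lbm+4n=O(n^7/\log n)$ cells, and~\eqref{eq_atoms} applies to every set $K$ that occurs. The counters and the random numbers take $\poly(n)$ bits. Neither the atoms nor their weights are stored. To predict, we go through the realizable labelings of $K$ by depth-first search, asking the oracle whether each partial labeling is realizable. For each labeling, we recompute its weight from $M$ and add it to one of two sums. This takes $\poly(n)$ bits and $N\cdot\poly(n)$ steps.
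\end{proof}

We now prove Proposition~\ref{prop_halt}. We refer to $\ell$ as the \emph{level} of a call $u=\learn{\ell,K}$. If $u$ halts, we write $K_u$ for its argument $K$, $M_u$ for the list of its $4nb^\ell$ mistakes, and $S_u$ for the set that its parent collects from $M_u$. Fractions of $M_u$ are counted with multiplicity. For $g,h\in H$, let $\dist_u(g,h)$ be the fraction of $M_u$ on which $g$ and $h$ differ, and let $\err_u(h)=\dist_u(h,f)$.

The next lemma is all that we need to know about the predictions.

\begin{lemma}
\label{lem_split}
Suppose that a call $u$ halts and $\err_u(h)\le 1/6$. Then at least $1/6$ of the inputs in $M_u$ split the $K_u$-atom of $h$.
\end{lemma}
\begin{proof}
Consider a level-0 call $w$ inside $u$, and let $a$ be the $K_w$-atom of $h$. The total weight in $w$ starts from at most $N$, and each mistake multiplies it by at most $3/4$. If the advice of $a$ is wrong on $e$ examples of $M_w$, then $2^{-e}\le N(3/4)^{4n}$, which gives $e\ge 4n/3$. On each of these $e$ examples, either $h$ is wrong or the input splits $a$. In the second case, the input also splits the $K_u$-atom of $h$, because this atom contains $a$.

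Summing over $w$, we see that on at least $1/3$ of $M_u$ either $h$ is wrong or the input splits its $K_u$-atom.
\end{proof}

Next, we need a measure of richness of a set of functions that, unlike the Littlestone dimension, behaves well under averaging.

\begin{definition}
A finitely supported non-negative measure $\nu$ on $H$ is \textbf{admissible} if $\nu(A)\le b^{\ldim(A)}$ for every non-empty $A\subseteq H$. The \textbf{mass} $W(A)$ of a set $A\subseteq H$ is the supremum of $\nu(A)$ over admissible $\nu$.
\end{definition}

Restricting an admissible measure to a subset, or scaling it down, keeps it admissible. The mass is monotone and subadditive, $W(\varnothing)=0$, and
\[1\le W(A)\le 2^D\quad\text{for non-empty }A,\qquad\text{where } D=d\log b.\]

\begin{lemma}
\label{lem_glue}
Let $\Gamma_1,\ldots,\Gamma_t\subseteq H$ be pairwise separated, where $t\le b$. If each $\nu_i$ is admissible and supported on $\Gamma_i$, then $\frac12\sum_i\nu_i$ is admissible. In particular, $W(\bigcup_i\Gamma_i)\ge\frac12\sum_i W(\Gamma_i)$.
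\end{lemma}
\begin{proof}
Let $\ldim(A)=s$. By Proposition~\ref{prop_basic}(a), at most one of the sets $A\cap\Gamma_i$ has dimension $s$. The others are empty or have dimension at most $s-1$. Hence $\sum_i\nu_i(A)\le b^s+b\cdot b^{s-1}=2b^s$.
\end{proof}

For a non-empty $A\subseteq H$ and an input $x$, put
\[\sigma(A,x)=\min_{y\in\{0,1\}}W(\{g\in A\mid g(x)=y\}),\qquad \rho(A,x)=\log\max\{1,\sigma(A,x)\}.\]
Thus $\sigma(A,x)\ge1$ if $x$ splits $A$, and $\sigma(A,x)=0$ otherwise.

\begin{definition}
Let $u$ be a call of level $\ell$ that halts. The \textbf{rank} $r(A,u)$ is the average of the $b^\ell$ largest values of $\rho(A,x)$ over the inputs $x$ in $M_u$, that is, of the top $\frac1{4n}$ fraction of these values.
\end{definition}

The rank lies in $[0,D]$ and is monotone in $A$. If $u_1,\ldots,u_b$ are the calls made directly by $u$, then
\begin{equation}
\label{eq_concave}
r(A,u)\ge\frac1b\sum_{j=1}^b r(A,u_j),
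\end{equation}
because the right-hand side is the average of $\rho(A,x)$ over some $b^\ell$ entries of $M_u$.

The randomness is used only to ensure the following property.

\begin{definition}
The set $S_u$ is \textbf{good} if two conditions hold.
\begin{enumerate}
\item[(G1)] For every $K_u$-atom $a$ that is split by at least $1/6$ of $M_u$, there is $x\in S_u$ with $\sigma(a,x)\ge 2^{r(a,u)-1}$.
\item[(G2)] If $g,h\in H$ coincide on $S_u$, then $\dist_u(g,h)\le\frac1{8n}$.
\end{enumerate}
\end{definition}

\begin{lemma}
\label{lem_good}
With probability at least $1-2^{-n}$, the set $S_u$ is good for every call $u$ of level less than $L$ that halts.
\end{lemma}
\begin{proof}
Imagine that the random numbers for all nodes of the recursion tree are drawn in advance. Take a node $u$ of level $\ell<L$, and fix all randomness in the game except the numbers that define $S_u$. These numbers have no effect on the predictions until $u$ halts. So it is now determined whether $u$ halts and, if it does, what $K_u$ and $M_u$ are. In that case, $S_u$ consists of $m$ independent uniform entries of $M_u$.

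For an atom $a$ as in (G1), sort $M_u$ by non-increasing $\sigma(a,x)$. Let $x$ be among the first $\lceil b^\ell/n\rceil$ entries. Then $x$ splits $a$. Fewer than $b^\ell/n$ entries precede it, so
\[r(a,u)\le\rho(a,x)+D/n\le\log\sigma(a,x)+1.\]
These entries form at least a $\frac1{4n^2}$ fraction of $M_u$. Hence (G1) fails with probability at most $Ne^{-m/(4n^2)}=Ne^{-10n}$.

By~\eqref{eq_atoms}, the sets $\{x\mid g(x)\ne h(x)\}$, for $g,h\in H$, have at most $N^2$ intersections with any $2m$ inputs. By Proposition~\ref{prop_net}, (G2) fails with probability at most $2N^2\,2^{-m/(16n)}$. The two bounds add up to less than $2^{-5n}$, and there are at most $2b^L\le 2^{4n}$ nodes.
\end{proof}

For an atom $a$, let $\err_u(a)=\min_{h\in a}\err_u(h)$. The \emph{potential} of a call $u$ that halts is
\[Z(u)=\sum_{K_u\text{-atoms } a}2^{-n\cdot\err_u(a)-r(a,u)}.\]
Informally, it counts the atoms that have both small error and small rank. We show that it shrinks with every level of the recursion.

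\begin{lemma}
\label{lem_main}
Suppose that a call $u$ of level $\ell\ge1$ halts. Let $u_1,\ldots,u_b$ be the calls made directly by $u$, and suppose that all the sets $S_{u_j}$ are good. Then
\[Z(u)\le n^{-1/8}\cdot\frac1b\sum_{j=1}^bZ(u_j)+N2^{-n/12}.\]
\end{lemma}
\begin{proof}
We abbreviate the subscript $u_j$ to $j$. Atoms with $\err_u(a)>1/12$ contribute at most $N2^{-n/12}$ to $Z(u)$. Fix any other $K_u$-atom $a$, and take $h\in a$ with $\err_u(h)=\err_u(a)$. Let $a_j\subseteq a$ be the $K_j$-atom of $h$, and put
\[e_j=\err_j(h),\qquad r_j=r(a_j,u_j),\qquad R_j=r(a,u_j).\]
Let $Z_j(a)$ be the part of the sum $Z(u_j)$ that comes from the $K_j$-atoms contained in $a$. Define the \emph{gain}
\[G_j=\log Z_j(a)+ne_j+R_j.\]
The term of $a_j$ alone shows that
\begin{equation}
\label{eq_gain}
G_j\ge R_j-r_j\ge0.
\end{equation}

We will prove that $G_j\ge\frac12\log n$ for at least $b/4$ indices $j$. This is enough. Indeed, $\err_u(a)$ is the average of the $e_j$, so~\eqref{eq_concave} and the inequality between the geometric and arithmetic means give
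\begin{equation}
\label{eq_amgm}
2^{-n\cdot\err_u(a)-r(a,u)}\le\prod_{j=1}^b\left(2^{-G_j}Z_j(a)\right)^{1/b}\le n^{-1/8}\cdot\frac1b\sum_{j=1}^bZ_j(a).
\end{equation}
Each $K_j$-atom lies in exactly one $K_u$-atom, so summing over $a$ proves the lemma.

\medskip
\textbf{Separated sets.}
Call $j$ \emph{active} if $e_j\le1/6$. The average of the $e_j$ is at most $1/12$, so at least $b/2$ indices are active. For an active $j$, Lemma~\ref{lem_split} and (G1) give $x_j\in S_j$ with $\sigma(a_j,x_j)\ge2^{r_j-1}$. Therefore, the set
\[\Gamma_j=\{g\in a_j\mid g(x_j)\ne h(x_j)\}\]
has mass at least $2^{r_j-1}$. If $i<j$, then $S_i\subseteq K_j$, so all functions of $\Gamma_j$ coincide with $h$ on $S_i$. In particular, for active $i<j$, the input $x_i$ separates $\Gamma_i$ from $\Gamma_j$.

Divide the active indices into at most $D+1$ groups according to $\lfloor r_j\rfloor$. Call an active index \emph{inner} if its group has at least $n^2$ smaller and at least $n^2$ larger indices. Since $D=3d\log n\le n/500$, the number of inner indices is at least $b/2-2n^2(D+1)\ge b/4$.

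Fix an inner $j$. Take a set $I$ of $n^2$ smaller indices and a set $I'$ of $n^2$ larger indices from its group. Put $\mu=2^{r_j-2}$. For $i\in I\cup I'$, we have $r_i>r_j-1$, and so $W(\Gamma_i)>\mu$. Choose an admissible measure $\nu_i$ on $\Gamma_i$ of total weight exactly $\mu$. Call $i\in I$ \emph{near} if some $g_i\in\Gamma_i$ satisfies $\dist_j(g_i,h)\le1/n$, and \emph{far} otherwise.

\medskip
\textbf{Case 1: at least half of $I$ is near.}
The functions $g_i$ belong to $a$. They lie in distinct $K_j$-atoms, because $K_j$ contains $x_i$ for every $i\in I$. In the call $u_j$, each of these atoms has error at most $e_j+1/n$ and rank at most $R_j$. Hence
\[Z_j(a)\ge\frac{n^2}2\cdot2^{-ne_j-1-R_j},\]
and $G_j\ge2\log n-2\ge\frac12\log n$.

\medskip
\textbf{Case 2: at least half of $I$ is far.}
By Lemma~\ref{lem_glue}, the measures
\[\nu=\frac12\sum_{i\in I\text{ far}}\nu_i,\qquad\nu'=\frac12\sum_{i\in I'}\nu_i\]
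are admissible. Both are supported on $a$, with $\nu(a)\ge n^2\mu/4$ and $\nu'(a)=n^2\mu/2$. Let $x$ be the input of a uniformly random entry of $M_j$, and put $E_x=\{g\in a\mid g(x)\ne h(x)\}$.

Every $g$ in the support of $\nu$ has $\dist_j(g,h)>1/n$. So the random variable $\nu(E_x)/\nu(a)\in[0,1]$ has mean at least $1/n$. It follows that it is at least $\frac1{2n}$ with probability at least $\frac1{2n}$.

Every $g$ in the support of $\nu'$ coincides with $h$ on $S_j$, so $\dist_j(g,h)\le\frac1{8n}$ by (G2). By Markov's inequality, $\nu'(E_x)/\nu'(a)$ exceeds $1/2$ with probability at most $\frac1{4n}$.

Thus, for at least a $\frac1{4n}$ fraction of $M_j$, we have both
\[W(E_x)\ge\frac{\nu(a)}{2n}\ge\frac{n\mu}8\qquad\text{and}\qquad W(a\setminus E_x)\ge\frac{\nu'(a)}2\ge\frac{n\mu}8.\]
By the definition of rank, $R_j\ge\log(n\mu/8)=r_j+\log n-5$. Now~\eqref{eq_gain} gives $G_j\ge\log n-5\ge\frac12\log n$, since $n\ge1024$.
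\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop_halt}]
By Lemma~\ref{lem_good}, it suffices to show that the call $u=\learn{L,\varnothing}$ cannot halt with all collected sets good. Suppose that it does. Calls of level 0 have potential at most $N$. We apply Lemma~\ref{lem_main} level by level and use $n^{-1/8}\le1/2$ to obtain
\[Z(u)\le Nn^{-L/8}+2N2^{-n/12}\le3\cdot2^{n/50-n/12}<2^{-n/500}.\]
On the other hand, the only $\varnothing$-atom is $H$. Its error is 0 because $f\in H$, and its rank is at most $D\le n/500$. Hence $Z(u)\ge2^{-n/500}$, a contradiction.
\end{proof}

\subsection*{A deterministic implementation}

Condition (G1) refers to masses, which Learner cannot compute. We now replace it by a condition that can be enforced with the oracle. The price is a slower decrease of the potential.

\begin{theorem}
\label{thm_det}
For every $d\ge2$, there is a deterministic Learner with the realizability oracle that uses $\poly(d)$ cells and bits, and makes at most $2^{O(d^2\log^2d)}$ mistakes on every class of Littlestone dimension at most $d$.
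\end{theorem}
\begin{proof}
We keep $n$, $N$, and both procedures, but replace~\eqref{eq_param} by
\[b=n^{15},\qquad m=n^{12},\qquad L=\lfloor n^2/(16\log n)\rfloor.\]
Now $D=d\log b=15d\log n$. We have $Lbm<n^{30}$, so~\eqref{eq_atoms} and Lemmas~\ref{lem_split} and~\ref{lem_glue} still apply. The call \learn{L,\varnothing} halts after $4nb^L\le2^{n^2}$ mistakes. We describe how to collect the sets $S_u$ so that it never halts.

\medskip
\textbf{Collecting $S_u$.}
A \emph{test} for $u$ is a set $\{x\mid g(x)\ne h(x)\}$ with $g,h\in H$, or the set of inputs that split a given $K_u$-atom. We ensure that
\begin{equation}
\label{eq_hit}
S_u\text{ meets every test that contains more than a }1/n^2\text{ fraction of }M_u.
\end{equation}
The inputs of $M_u$ are put, as they arrive, into buffers of size $k=n^9$ and weight 1. Whenever two full buffers have the same weight, we replace them by one buffer of twice that weight. It consists of $k$ of their $2k$ entries, chosen so that the fraction of entries in each test changes by at most $n^{-4}$.

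Such a choice exists. The tests have at most $N^2+N$ intersections with the $2k$ entries, so by Hoeffding's inequality a random half fails with probability at most $2(N^2+N)e^{-2n}<1$. We find a suitable half by exhaustive search. This takes $\poly(n)$ bits, since the intersections can be listed with the oracle.

At the end, $S_u$ is the union of all buffers, including an incomplete one. There are never more than $n^2+2$ buffers, so at most $m$ cells are used. Fix a test, and consider the total weight of the stored entries that lie in it. All merges of buffers of one given weight change this quantity by at most $n^{-4}|M_u|$ in total, and at most $n^2$ weights occur. So, at the end, it is within $n^{-2}|M_u|$ of the number of entries of $M_u$ in the test. This proves~\eqref{eq_hit}.

\medskip
\textbf{The potential.}
For a call $u$ that halts, let $F_u(h)$ be the set of functions $g$ in the $K_u$-atom of $h$ with $\dist_u(g,h)>1/n^2$. Put
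\[s_u(h)=\log\max\{1,W(F_u(h))\}\in[0,D],\qquad Y(u)=\sum_{K_u\text{-atoms }a}\ \max_{h\in a}\,2^{-n\cdot\err_u(h)-s_u(h)/(2D)}.\]
The maximum exists because only the values of $h$ on $K_u$ and $M_u$ matter. We claim that for calls of positive level,
\begin{equation}
\label{eq_det}
Y(u)\le2^{-1/(100d)}\cdot\frac1b\sum_{j=1}^bY(u_j)+N2^{-n/12}.
\end{equation}

Fix an atom $a$ and a function $h$ attaining its maximum. The last term of~\eqref{eq_det} accounts for the atoms with $\err_u(h)>1/12$, so assume that $\err_u(h)\le1/12$. Define $a_j$ and $e_j$ as in Lemma~\ref{lem_main}. Write $s=s_u(h)$ and $s_j=s_{u_j}(h)$. Let $Y_j(a)$ be the part of $Y(u_j)$ that comes from atoms inside $a$, and put
\[G_j=\log Y_j(a)+ne_j+\frac s{2D}.\]
As in~\eqref{eq_amgm}, it suffices to show that $\sum_jG_j\ge b/(100d)$. The term of $a_j$ gives
\begin{equation}
\label{eq_gain2}
G_j\ge\frac{s-s_j}{2D}\ge-\frac12.
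\end{equation}

This time, call $j$ \emph{active} if some input of $S_j$ splits $a_j$. By Lemma~\ref{lem_split} and~\eqref{eq_hit}, every $j$ with $e_j\le1/6$ is active, so there are at least $b/2$ active indices. Also by~\eqref{eq_hit}, every function of $F_{u_j}(h)$ differs from $h$ somewhere on $S_j$. For an inactive $j$, this means that $s_j=0$, and so $G_j\ge0$. For an active $j$, choose $x_j\in S_j$ to maximize the mass of $\Gamma_j=\{g\in a_j\mid g(x_j)\ne h(x_j)\}$. This mass is at least 1 and, by subadditivity, at least $W(F_{u_j}(h))/m$. Hence $W(\Gamma_j)\ge2^{s_j}/m$. As before, the sets $\Gamma_j$ are pairwise separated.

Let $p$ be the first active index with $\Gamma_p\not\subseteq F_u(h)$, and let $p=b+1$ if there is none. By Lemma~\ref{lem_glue},
\[2^s\ge W(F_u(h))\ge\frac1{2m}\sum_{j<p\text{ active}}2^{s_j}.\]
So at most $2mn$ active indices $j<p$ have $s_j>s-\log n$. For the other active $j<p$, \eqref{eq_gain2} gives $G_j\ge\frac{\log n}{2D}=\frac1{30d}$.

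If $p\le b$, take $g\in\Gamma_p$ with $\dist_u(g,h)\le1/n^2$. For every $j>p$, the functions $g$ and $h$ lie in two different $K_j$-atoms inside $a$. Each of these atoms contributes at least $2^{-ne_j-n\cdot\dist_j(g,h)-1/2}$ to $Y_j(a)$. Therefore,
\[G_j\ge\frac12-n\cdot\dist_j(g,h),\]
and the subtracted terms add up to at most $nb\cdot\dist_u(g,h)\le b/n$.

To summarize, set these subtracted terms aside. Then inactive indices have non-negative gain. Active indices have gain at least $\frac1{30d}$, with at most $2mn+1\le b/n$ exceptions (counting $p$), and the exceptions have gain at least $-1/2$. Thus
\[\sum_{j=1}^bG_j\ge\frac b{60d}-\frac{2b}n\ge\frac b{100d},\]
which proves~\eqref{eq_det}.

Suppose now that $u=\learn{L,\varnothing}$ halts. The choice of $n$ gives $L/(100d)\ge n/2$. Also, $(1-2^{-1/(100d)})^{-1}\le200d$, and $Y\le N$ at level 0. Iterating~\eqref{eq_det}, we get
\[Y(u)\le N2^{-n/2}+200d\cdot N2^{-n/12}<\frac12.\]
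But $h=f$ shows that $Y(u)\ge2^{-1/2}$, a contradiction.
\end{proof}

\begin{remark}
The deterministic Learner does not have to know $d$. It can try $d=2,3,\ldots$ in turn, moving on whenever the procedure halts or the search for a half of two buffers fails. It never moves on from a value $d\ge\ldim(H)$, so the bounds of Theorem~\ref{thm_det} are preserved.
\end{remark}

\section{The $2^d$ lower bound}
\label{sec_lower}

Our algorithms ask about labelings that they know to be false. We now show that without such questions, exponential memory is necessary.

\begin{theorem}
\label{thm_lower}
Let $d\ge1$. Consider a randomized Learner with the restricted consistent oracle that has at most $2^d-2$ cells and any number of bits. Then there are a finite class $H$ with $\ldim(H)\le d$, an oracle for $H$, a function $f\in H$, and a fixed sequence of inputs on which Learner makes infinitely many mistakes with probability 1.
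\end{theorem}

From $k$ stored examples, Learner can form $2^k$ queries. We design an oracle that answers all of them with just $k+1$ functions. For this, we use the following result.

\begin{prop}[{Anbalagan et al.~\cite[Theorem 4.4]{anbalagan}}]
\label{prop_digraph}
For every $q\ge1$, there is a finite digraph with no directed cycle of length at most $q$ in which, for every set $A$ of at most $q$ vertices, some vertex $c(A)$ has an arc to every vertex of $A$.
\end{prop}

\begin{proof}[Proof of Theorem~\ref{thm_lower}]
\textbf{The class.}
Put $q=2^d-1$, and let $V$ be the vertex set of the digraph from Proposition~\ref{prop_digraph}. Let $\mathcal A$ be the family of subsets of $V$ of size at most $q$. The input in round $t$ is the number $t$. For every $t$, choose $A_t\in\mathcal A$ and $y_t\in\{0,1\}$ uniformly and independently. The class $H$ consists of $f$ and the functions $h_v$, $v\in V$, where
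\[f(t)=y_t,\qquad h_v(t)=\begin{cases}1-y_t&\text{if }v\in A_t,\\ y_t&\text{otherwise.}\end{cases}\]
By Proposition~\ref{prop_basic}(b), $\ldim(H)\le d$.

\medskip
\textbf{The oracle.}
Write $c_t=c(A_t)$, and fix a vertex $v_0$. On the empty sample, the oracle returns $h_{v_0}$. Any other sample that Learner can submit has the form $\{(t,y_t)\mid t\in T\}$ with $1\le|T|\le q$, counting the extra cell. The set $\{c_t\mid t\in T\}$ has at most $q$ vertices, so it contains no directed cycle. Hence one of its vertices, say $v$, receives no arc from this set. The oracle returns $h_v$ for the first such $v$ in a fixed order on $V$.

This answer is correct. If $v$ belonged to $A_t$ for some $t\in T$, there would be an arc from $c_t$ to $v$. On all other realizable samples, the oracle returns any consistent function.

\medskip
\textbf{The mistakes.}
Fix Learner's random bits and the pairs $(A_i,y_i)$ for $i<t$. They determine the state of the memory at the start of round $t$. Let $U\subseteq V$ consist of $v_0$, the vertices $c_i$ for the stored inputs $i$, and the indices $v$ of the stored functions $h_v$. Then $|U|\le q$. Every function that Learner can obtain before predicting is $h_v$ for some $v\in U$. Consequently, the prediction depends on $(A_t,y_t)$ only through the values $h_v(t)$, $v\in U$.

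All these values are 0 when $(A_t,y_t)=(\varnothing,0)$, and also when $(A_t,y_t)=(U,1)$. Learner makes the same prediction in both cases, so it errs in one of them. Thus, whatever the past, round $t$ is a mistake with probability at least $\delta=1/(2|\mathcal A|)$.

It follows that there are infinitely many mistakes with probability 1 over the pairs $(A_t,y_t)$ and Learner's random bits. By Fubini's theorem, the same holds for some fixed sequence of pairs.
\end{proof}

\begin{remark}
\label{rem_offline}
The construction also works offline. Suppose that a compressor sees the first $T$ examples and keeps at most $2^d-2$ of them, together with $B$ bits. A decoder, which runs the restricted consistent oracle on the kept examples and evaluates the returned functions, must then recover the label of any one of the $T$ inputs presented to it. Fix the positions of the kept examples and the $B$ bits, and condition on the pairs $(A_i,y_i)$ at these positions. By the argument above, the decoder errs on each of the other inputs independently, with probability at least $\delta$. So the probability that the compressor has any successful choice is at most $2^B(T+1)^q(1-\delta)^{T-q}$, which tends to 0 as $T$ grows. Hence, with any bounded number of additional bits, such a scheme must keep at least $2^d-1$ examples.
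\end{remark}

\end{document}
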